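# Concept Component Analysis Without Sparsity: Identifying Any Number of Concepts from One Spare Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Component Analysis (ConCA) models the representations of a large language model (LLM) as linear mixtures of concept log-posteriors. Whether the individual concepts can be recovered from the mixture was left open, with sparsity suggested as the missing assumption. We show that sparsity is not needed. Suppose the posteriors are rational functions of $d$ hidden coordinates and satisfy a separation condition. Then, for almost every mixing matrix, a representation of dimension $d+1$ determines the number of concepts, their directions and their exact posterior probabilities, up to relabeling. In dimension $d$ or less, identifiability fails. The number of concepts is unrestricted, and they may be dependent and all active at once. The result survives the addition of an unknown semialgebraic term of any size. We also give a geometric criterion for identifiability, an objective whose global minimizers recover the concepts, and a guarantee for finitely many noisy contexts.

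## 1 Introduction

An extracted concept tells us something about an LLM only if the representation determines it. If two different lists of concepts explain the same activations equally well, the choice between them reflects the extraction method. The difficulty is greatest in superposition, where concepts outnumber dimensions (Elhage et al., 2022).

### 1.1 Revisiting ConCA for Concept Extraction

**The mixture model.** Liu et al. (2026) treat concepts as discrete latent variables $z_1,\dots,z_\ell$. They argue that the representation of a context $\mathbf x$ satisfies

$$
\mathbf f(\mathbf x)\approx \mathbf A\bigl[[\log p(z_1\mid \mathbf x)]_{z_1};\dots;[\log p(z_\ell\mid \mathbf x)]_{z_\ell}\bigr]+\mathbf b. \tag{1}
$$

ConCA seeks to invert this mixture without labels, using a sparsity penalty on the exponentiated features.

**What is missing.** Liu et al. note that their guarantee stops at the mixture, and they leave the unique recovery of individual concepts to future work. Standard results do not supply it. Log-posteriors are never zero, so sparse dictionary learning does not apply directly. Concepts are dependent, so independent component analysis (ICA) does not apply either.

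### 1.2 Motivation and Contributions

> **Problem.** When does the mixture in Eq. 1 determine the individual concepts, and how many can it determine?

**Why logarithms help.** Bayes' rule produces posteriors by rational operations, and the derivative of the logarithm of a rational function is rational. The representations therefore lie on a transcendental manifold whose tangent spaces vary algebraically with the posteriors. This forces any competing explanation to use the same logarithms, up to rational linear combinations. Requiring each posterior to sum to one removes the remaining freedom.

**Contributions.** We prove that ConCA is identifiable as soon as the representation has one more dimension than the family of posteriors (Theorem 2.3). This threshold is sharp and follows from a geometric criterion (Theorem 2.4). For example, an $m$-dimensional representation can identify on the order of $2^m/\sqrt m$ binary attributes of an $m$-state world, with all posteriors near $1/2$ (Corollary 2.5). Section 3 gives a training objective and a finite-sample guarantee.

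## 2 When Can LLM Representations Be Unmixed?

We take the mixture as our model and do not rely on the argument of Liu et al. for it.

### 2.1 Preliminary: Posterior Families and Their Explanations

Concept $i$ has $k_i\ge2$ values, and $N=\sum_i k_i$. We number the values $1,\dots,N$ and let $I_i$ be the block belonging to concept $i$. The stacked posteriors lie in

$$
\mathcal P=\Bigl\{q\in(0,1)^N:\ \textstyle\sum_{j\in I_i}q_j=1\text{ for all }i\Bigr\}.
$$

A context acts through an unobserved summary $\theta\in\Theta$, such as a belief state. Here $\Theta\subset\mathbb R^d$, $d\ge1$, is nonempty, open, connected and semialgebraic. The posteriors are $q(\theta)\in\mathcal P$, and the representation is

$$
f(\theta)=A\log q(\theta)+b(\theta)\in\mathbb R^m. \tag{2}
$$

Only values of $f$ are observed. The matrix $A$, the maps $q$ and $b$, and the summaries are unknown. Eq. 1 corresponds to constant $b$.

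Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

**Definition 2.1.** An *explanation* consists of:

- $\ell'$ concepts, each with at least two values, having $N'$ values in total and posterior space $\mathcal P'$;
- a matrix $A'\in\mathbb R^{m\times N'}$;
- a semialgebraic set $X'\subset\mathcal P'\times\mathbb R^m$ of dimension at most $d$.

A point $(q',b')\in X'$ *decodes* $\theta$ if $f(\theta)=A'\log q'+b'$. The explanation *fits* if the closure of the set of decodable $\theta$ has positive Lebesgue measure.

The matrix $A'$ is arbitrary, and the degree of $X'$ is unbounded. To fit, it is enough to reproduce countably many contexts whose summaries are dense in some small ball.

Fix $k\ge\max_i k_i$. A *relabeling* is a permutation matrix that maps blocks onto blocks.

**Definition 2.2.** The model is *identifiable* if every fitting explanation with at most $k$ values per concept satisfies the following.

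1. $N'\ge N$, and if $N'=N$ then $\ell'\le\ell$.
2. If $N'=N$ and $\ell'=\ell$, there is a relabeling $P$ with $A'P=A$ such that, for almost every $\theta$, any point of $X'$ decoding $\theta$ equals $(Pq(\theta),b(\theta))$.

The truth is thus selected by using as few values as possible and dividing them into as many concepts as possible. No ambiguity of scale or offset remains.

### 2.2 One Spare Dimension Identifies All Concepts

**Theorem 2.3.** *Let $f$ follow Eq. 2, and suppose:*

*(i) **(Rationality Condition)** The map $q$ is rational, has no poles on $\Theta$, and has Jacobian of rank $d$ somewhere. The map $b$ is semialgebraic.*

*(ii) **(Separation Condition)** For every set $J$ of at most $k$ values containing no whole block, there is a point $\theta_J\in\mathbb C^d$ at which $q$ is defined, $q_j=0$ exactly for $j\in J$, and the gradients $\nabla q_j$, $j\in J$, are linearly independent.*

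*(iii) **(Mixing Condition)** The matrix $A$ is injective on every $(d+1)$-dimensional subspace of $\mathbb R^N$ spanned by integer vectors.*

*Then the model is identifiable. Condition (iii) holds for every $A$ of full column rank. If $m\ge d+1$, it holds for almost every $A$, however large $N$ is.*

**Justification for the Conditions.** Posteriors in a finite Bayesian network are rational in the likelihoods of the evidence, which motivates (i). The term $b$ may be any polynomial or ReLU network of $\theta$. In particular, the representation may also encode beliefs linearly, as observed by Shai et al. (2024).

Condition (ii) says that the formula for $q$ can rule out a few values without ruling out others. The points $\theta_J$ need not be observed or lie in $\Theta$. Appendix B shows that the condition cannot simply be dropped.

Condition (iii) resembles the spark condition of sparse coding, with integer subspaces in place of coordinate subspaces. There are countably many such subspaces, and for $m\ge d+1$ each excludes only a null set of matrices.

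We next describe what can go wrong. Call $f$ *flat* if, on some ball where $f$ is analytic, there is a nowhere vanishing analytic vector field $\xi$ for which $Df\,\xi$ is constant. This means that $f$ either loses a dimension or has an image that is locally a cylinder.

**Theorem 2.4.** *Suppose (i) holds.*

*(a) If $f$ is flat, the model is not identifiable. This is always the case when $m\le d$.*

*(b) If (iii) holds, $f$ is not flat.*

*(c) Suppose $f$ is not flat and $\ker A$ contains no nonzero integer vector. Then every fitting explanation, of any size, has decoded posteriors $q'$ satisfying*

$$
\log q=R\log q'+c
$$

*on a nonempty open subset of $\Theta$, for a rational matrix $R$ and a constant $c$. If (ii) also holds, the model is identifiable.*

Under (i), (ii) and the kernel assumption, the model is therefore identifiable **if and only if** $f$ is not flat. Part (a) applies even when all posteriors on $\Theta$ are nearly one-hot, so such sparsity does not lower the threshold.

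Two posterior families illustrate the theorems. In the *free model*, $q$ ranges over an open subset of $\mathcal P$, so $d=N-\ell$. In the *belief model*, the concepts depend on the context through a hidden state $w\in\{1,\dots,K\}$. The belief $\pi=p(w\mid\mathbf x)$ ranges over an open subset of the simplex, and

$$
q=T\pi,\qquad T_{jw}=p(\text{value }j\mid w).
$$

If $T$ has rank $K$, then $d=K-1$.

**Corollary 2.5.** *Let $b$ be semialgebraic. In each case below, the model is identifiable for every $A$ of full column rank, and for almost every $A$ with the stated number of rows.*

*(a) The free model, with $m\ge N-\ell+1$.*

*(b) The belief model, with $m\ge K$, for almost every table $T$, provided $k+1\le K\le N-\ell+1$.*

*(c) The belief model, with $m\ge K$, if $T$ is a $0/1$ table of rank $K$ and every set of at most $k$ concepts takes each combination of its values in some state.*

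*In (b), $m=3$ suffices for arbitrarily many binary concepts. In (c), $m=K\ge4$ suffices for $\binom{m-1}{\lfloor m/2\rfloor-1}$ binary concepts.*

> **Highlight.** If the belief model mixed probabilities, then $f=(AT)\pi+b$ would depend on the concepts only through the $K$ columns of $AT$. Mixing their logarithms keeps every concept identifiable.

## 3 Normalized ConCA: An Identifiable Approach to Concept Extraction

In this section $b$ is constant, and $\theta$ has an arbitrary density on $\Theta$.

### 3.1 Architecture and Training Objective

The ideal penalty of sparse ConCA is $\|\exp\hat z\|_1$. It equals $\ell$ at every valid stack of log-posteriors, so it cannot choose among them. We instead build normalization into the architecture. Given a measurable encoder $h$, set

$$
\hat z=\text{blockwise log-softmax of }h(f)\qquad\text{or}\qquad \hat z=\log\bigl(\hat T\operatorname{softmax}(h(f))\bigr)
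$$

in the free and belief models, respectively. The table $\hat T$ has $K$ columns, all in the closure of $\mathcal P$, and no zero row. We minimize

$$
\mathbb E\,\|W_d\hat z+b_d-f\|_2^2 \tag{3}
$$

over $h$, $W_d$, $b_d$ and, where present, $\hat T$.

**Corollary 3.1.** *Under (i)–(iii), the minimum of Eq. 3 is zero. Every global minimizer satisfies $\hat z=P\log q$ almost surely, $W_dP=A$ and $b_d=b$, for some relabeling $P$. The recovered $\hat z$ is an affine function of $f$ if and only if $A$ has full column rank.*

Liu et al. suggest that a nonlinear encoder may be unnecessary. In this model, that is correct precisely when $A$ has full column rank.

### 3.2 Finite Samples and Approximate Mixtures

A *bounded class* is indexed by $\eta$ in a compact semialgebraic set $H$ of dimension at most $r$, where we take $r\ge m(N+1)$. The coordinates of $\eta$ include a matrix $A_\eta$ and a vector $b_\eta$. Each $\eta$ also gives a map $q_\eta:\Theta'\to\mathcal P$, where $\Theta'\subset\mathbb R^d$ is compact and semialgebraic. We require $q_\eta(\theta')$ to be rational in $(\eta,\theta')$ without poles on $H\times\Theta'$.

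For example, belief models with bounded weights and probabilities bounded away from zero form such a class, with $r=m(N+1)+K(N-\ell)$.

**Theorem 3.2.** *Assume (i)–(iii), fix a bounded class, and draw $n\ge r+1$ independent summaries $\theta_1,\dots,\theta_n$. Almost surely there are $C,\alpha>0$ such that, for all $\eta\in H$ and $\theta'_1,\dots,\theta'_n\in\Theta'$,*

$$
\min_P\Bigl(\|A_\eta P-A\|+\|b_\eta-b\|+\max_t\|q_\eta(\theta'_t)-Pq(\theta_t)\|\Bigr)\le C\varepsilon^\alpha. \tag{4}
$$

*Here $P$ ranges over relabelings, and*

$$
\varepsilon=\max_t\|A_\eta\log q_\eta(\theta'_t)+b_\eta-f(\theta_t)\|.
$$

*If the class contains only finitely many maps $q_\eta$, as for belief models with $0/1$ tables, one may take $\alpha=1$.*

This covers the approximation in Eq. 1. Suppose each observation is within $\delta$ of a true model in the class. A fit minimizing the largest observed residual then has $\varepsilon\le2\delta$.

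## 4 Conclusion

For rational, separated posterior families, generic identifiability of ConCA depends on the dimension of the family and not on the number of concepts. One spare dimension is necessary and sufficient. The logarithm and the normalization of probabilities do the work usually assigned to sparsity or independence. Efficient algorithms and explicit condition numbers remain open.

## References

- Andreotti, A. (1958). On a theorem of Torelli. *Amer. J. Math.* 80.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Choi, S. E., Breiding, P. (2026). Are feature discovery algorithms geometrically biased? arXiv:2612.35140.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
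- van den Dries, L., Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- Elhage, N., et al. (2022). Toy models of superposition. *Transformer Circuits Thread*.
- Garg, N., Kleinberg, J., Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
- Kapranov, M. (1991). A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math. Ann.* 290.
- Lachapelle, S., Mahajan, D., Mitliagkas, I., Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.
- Liu, Y., Gao, E., Gong, D., van den Hengel, A., Shi, J. Q. (2026). Concept Component Analysis: A principled approach for concept extraction in LLMs. arXiv:2601.20420.
- Nelson, W., Karaletsos, T., Locatello, F. (2026). Toward identifiable sparse autoencoders. arXiv:2605.31245.
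- Orlik, P., Solomon, L. (1980). Combinatorics and topology of complements of hyperplanes. *Invent. Math.* 56.
- Ostrowski, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.* 78.
- Peng, K., Kleinberg, J., Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.
- Shai, A., et al. (2024). Transformers represent belief state geometry in their residual stream. *NeurIPS*.
- Sontag, E. (2002). For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Squires, C., Ravikumar, P. (2026). A unifying framework for unsupervised concept extraction. arXiv:2604.24936.
- Wang, K., Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.
- Yang, B., Fu, X., Sidiropoulos, N. D., Huang, K. (2019). Learning nonlinear mixtures: Identifiability and algorithm. arXiv:1901.01568.

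# Appendix

## A Related Work

**Sparse Autoencoders and Dictionary Learning.** Peng et al. (2026) and Nelson et al. (2026) prove uniqueness and near-uniqueness of dictionaries under sparsity, restricted isometry and diversity of supports. Squires and Ravikumar (2026) place results of this kind in a general framework. Garg et al. (2026) obtain exponential capacity for sparse features with a known dictionary. Choi and Breiding (2026) identify contributions on a given generic dictionary of manifolds when the active dimension is below the ambient dimension. In our setting the dictionary is unknown, and every concept contributes to every context.

**Component Analysis and Representation Learning.** Overcomplete ICA identifies the mixing matrix under independence (Wang and Seigal, 2024), but generally not the source values. Yang et al. (2019) use a sum-to-one constraint to remove coordinatewise nonlinearities from a mixture with at least as many observations as sources.

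The closest result for the free model with constant $b$ is the additive decoder theorem of Lachapelle et al. (2023). Its nonlinearity assumption requires $m\ge2\ell$ for binary concepts, and it fails for log-posterior blocks with $k_i\ge3$. It identifies each block up to an invertible transformation. Corollary 2.5(a) needs only $m=\ell+1$ for binary concepts, allows any $k_i$, and identifies the probabilities themselves.

**Sources of the Techniques.** The transcendence input is due to Ax (1971), and Lemma C.1(a) goes back to Ostrowski (1946). Recovering algebraic structure from tangent spaces is a classical idea (Andreotti, 1958; Kapranov, 1991). The residue calculation in Lemma C.4 follows the treatment of logarithmic forms on hyperplane arrangements (Orlik and Solomon, 1980). The sample count adapts a dimension argument of Sontag (2002).

## B Limitations and Discussion

**Separation is needed.** Take $K=3$ and the three binary concepts "$w=1$", "$w=2$" and "$w=3$". Their six log-posteriors span the same space as those of

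$$
(\pi_2,\,1-\pi_2),\qquad \frac{(\pi_1,\pi_2)}{\pi_1+\pi_2},\qquad \frac{(\pi_2,\pi_3)}{\pi_2+\pi_3}.
$$

Mutually exclusive concepts can thus be exchanged for conditional ones, whatever $A$ is.

**Which layers are covered.** Suppose (i) and (ii) hold and $b$ is constant. Let $f$ be a final layer that exactly fits next-token probabilities rational in $\theta$. The diversity condition of Liu et al. gives an invertible $L$ such that the coordinates of $L^\top f$ are logarithms of rational functions. By Lemma C.1, $L^\top A$ is rational, so $\ker A$ has an integer basis. For such an ideal final layer, (iii) is equivalent to full column rank. The overcomplete case concerns other layers, inexact predictors, or models in which only the marginal posteriors are rational.

**Computation and stability.** We give no efficient algorithm for Eq. 3 and report no experiments. The constants in Theorem 3.2 depend on the model, the class and the sample, and may be very poor. Some bound on the class is necessary for stability, because a polynomial offset of high degree can approximate the logarithms.

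## C Lemmas on Logarithms of Posteriors

We use four published results. "Analytic" means real analytic, and transcendence degrees are over $\mathbb R$.

**(T1)** (Ax, 1971, Theorem 3.) Let $y_1,\dots,y_n$ be analytic on a ball and linearly independent over $\mathbb Q$ modulo constants. Then

$$
\operatorname{trdeg}\mathbb R(y,e^y)\ge n+\operatorname{rank}Dy,
$$

where the rank is the generic rank of the Jacobian.

**(T2)** (Bochnak et al., 1998.) A semialgebraic map on an open set is analytic on a dense open subset. Semialgebraic maps and Zariski closures do not increase dimension. The coordinates of an analytic map $y$ on a ball have transcendence degree at most $\delta$ exactly when its image lies in a semialgebraic set of dimension at most $\delta$. Consequently, an analytic function that is a semialgebraic function of $y$ is algebraic over $\mathbb R(y)$.

**(T3)** (van den Dries and Miller, 1994; van den Dries, 1998.) The real field with the exponential and restricted analytic functions is o-minimal and has analytic cell decomposition. Its *definable* sets include those built from polynomials and logarithms using Boolean operations and quantifiers. They have the following properties.

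- A definable subset of $\mathbb R^d$ either contains a ball, or has dimension below $d$ and null closure.
- A definable family of nonempty sets has a definable selection. If the index set contains a ball, the selection is analytic on a smaller ball.
- Conditions on the dimension of fibers are definable. A definable union of sets of dimension at most $s$, indexed by a set of dimension at most $r$, has dimension at most $r+s$.

**(T4)** (Łojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4.) Let $g,h\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $g=0$ implies $h=0$, then $h\le Cg^\alpha$ for some $C,\alpha>0$.

Condition (i) is assumed throughout. It implies $d\le N-\ell$, and that $Dq$ has rank $d$ off a closed null subset of $\Theta$.

**Lemma C.1 (Independence of logarithms).**

*(a) Let $y_1,\dots,y_n$ be analytic on a ball in $\Theta$ and linearly independent over $\mathbb Q$ modulo constants. Suppose each $e^{y_a}$ is algebraic over $\mathbb R(\theta)$, and each $\log q_j$ lies in their rational span modulo constants. Then $y_1,\dots,y_n$ are algebraically independent over $\mathbb R(\theta)$.*

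*(b) Under (ii), the $\log q_j$ are linearly independent over $\mathbb R$ modulo constants.*

*Proof.* (a) The Jacobian $Dy$ has rank $d$. Hence (T1) gives $\operatorname{trdeg}\mathbb R(\theta,y)\ge\operatorname{trdeg}\mathbb R(y,e^y)\ge n+d$.

(b) A relation gives $\sum_j c_j\,dq_j/q_j=0$. This is an identity of rational forms, so it holds on $\mathbb C^d$. Multiplying by $q_j$ and evaluating at $\theta_{\{j\}}$ gives $c_j=0$. ∎

**Lemma C.2 (The Mixing Condition excludes flatness).** *Under (iii), $f$ is not flat.*

**Intuition.** A straight line of representations would impose more relations on the log-posteriors than Ax's theorem allows.

*Proof.* Suppose $Df\,\xi=v$ on a ball, with $v$ constant and $\xi$ nowhere zero. Shrink the ball so that $q$ is an injective immersion. There $b$ is a semialgebraic function of $q$. Restrict all functions to an integral curve of $\xi$ with parameter $s$, so that $f(s)=f(0)+sv$.

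Take the smallest subspace spanned by integer vectors that contains every $\log q(s)-\log q(0)$. Its dimension $c$ is positive because $q(s)$ is not constant. Let the columns of $Z\in\mathbb Z^{N\times c}$ be a basis, and write

$$
\log q(s)=\log q(0)+Zy(s).
$$

Then $y(0)=0$. By minimality, $y_1,\dots,y_c$ are linearly independent over $\mathbb Q$ modulo constants.

Put $\delta=\operatorname{trdeg}\mathbb R(e^y)$. Since $Z$ has a rational left inverse, $\delta=\operatorname{trdeg}\mathbb R(q(s))\le d$. Normalization gives

$$
\sum_{j=1}^N q_j(0)\prod_{a=1}^c(e^{y_a})^{Z_{ja}}=\ell.
$$

This relation is nontrivial because $Z\ne0$ and all $q_j(0)$ are positive. Thus $\delta\le\min(d,c-1)$.

By (T2), $b(s)$ is algebraic over $\mathbb R(e^y)$. The identity $AZy=sv-b(s)+b(0)$ then shows that $\operatorname{rank}(AZ)$ independent linear forms in $y$ are algebraic over $\mathbb R(s,e^y)$. Together with (T1), this gives

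$$
c+1\le\operatorname{trdeg}\mathbb R(y,e^y)\le\delta+1+c-\operatorname{rank}(AZ).
$$

Hence $\operatorname{rank}(AZ)\le\min(d,c-1)$. But (iii) gives $\operatorname{rank}(AZ)\ge\min(d+1,c)$, a contradiction. ∎

**Lemma C.3 (Every explanation contains the true logarithms).** *Suppose $f$ is not flat and $\ker A$ contains no nonzero integer vector. Let $(q'(\theta),b'(\theta))\in X'$ be analytic on a ball and decode each $\theta$ in it. Then, on a smaller ball, $b'-b$ is constant and $\log q=R\log q'+c$, with $R$ rational and $c$ constant.*

**Intuition.** The slopes of the representation manifold are algebraic in the hidden coordinates of either model. If the manifold is not a cylinder, these slopes and their derivatives supply a full coordinate system common to both.

*Proof.* **Step 1 (A common differential field).** Shrink the ball so that $b$ is analytic and $Df$ has constant rank. This rank is $d$, since $f$ is not flat. After shrinking again, some $d$ coordinates of $f$ form a coordinate system $t=(t_1,\dots,t_d)$. Since $f$ is an analytic function of $(q',b')$, we can likewise choose $d$ coordinates of $(q',b')$ that form a coordinate system $\theta'$.

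Work in the fraction field of the analytic functions on the ball. Let $F$ and $F'$ consist of the elements algebraic over $\mathbb R(\theta)$ and $\mathbb R(\theta')$, respectively. Both fields have transcendence degree $d$. By (T2), $F$ contains the coordinates of $q$ and $b$. Since $\dim X'\le d$, $F'$ contains those of $q'$ and $b'$.

Differentiating minimal polynomials shows that $F$ is closed under each $\partial/\partial\theta_a$. By Eq. 2, it contains the entries of $\partial f/\partial\theta$, including those of $\partial t/\partial\theta$. The chain rule now shows that $F$ is closed under $\partial_a:=\partial/\partial t_a$ and contains the coordinates of $\partial_af$. The same argument applies to $F'$. Hence $E=F\cap F'$ also has these two properties.

**Step 2 (The fields agree).** Let $\Gamma\subset E^d$ be the $E$-span of the gradients $\nabla_tg$ for $g\in E$. It is closed under each $\partial_a$, since $\partial_a\nabla_tg=\nabla_t\partial_ag$.

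Take the reduced row echelon basis of $\Gamma$. A derivative of a basis vector lies in $\Gamma$ and vanishes in every pivot position, so it is zero. Thus $\Gamma$ has a basis of constant real vectors.

If $\Gamma\ne E^d$, some nonzero $u\in\mathbb R^d$ satisfies $u\cdot\nabla_tg=0$ for all $g\in E$. Then

$$
\partial_a(u\cdot\nabla_tf)=u\cdot\nabla_t(\partial_af)=0\quad\text{for all }a.
$$

The vector field $u\cdot\nabla_t$ would make $f$ flat. Therefore $\Gamma=E^d$, and $E$ contains $d$ functions with nonzero Jacobian. These functions are algebraically independent. So $F$ and $F'$ both consist of all elements algebraic over $E$, and $F=F'$.

**Step 3 (Matching logarithms).** Let $U$ and $U'$ be the rational spans of the coordinates of $\log q$ and $\log q'$, modulo constants. Extend a basis $y'$ of $U'$ to a basis $(y',y)$ of $U+U'$. By Step 2 and Lemma C.1(a), this basis is algebraically independent over $F$. Write

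$$
\log q=Zy+Z'y'+\text{constant},
$$

with $Z$ and $Z'$ rational.

The vector $A\log q-A'\log q'=b'-b$ is affine in $(y',y)$ and has coordinates in $F$. Its linear part must therefore vanish. So $b'-b$ is constant and $AZ=0$. The kernel assumption gives $Z=0$, which proves $U\subset U'$. ∎

**Lemma C.4 (Normalization identifies the blocks).** *Assume (ii). Suppose $\log q'=Q\log q+c$ on a ball, where $Q\in\mathbb R^{N\times N}$ is invertible and $q'$ is a stack of posteriors for $\ell'$ concepts with at most $k$ values each. Then $\ell'\le\ell$. If $\ell'=\ell$, then after reordering the primed concepts the block sizes agree and $Q$ is block diagonal.*

**Intuition.** Each primed concept imposes a relation on at most $k$ logarithms. Separation ensures that every such relation comes from the normalization of the true concepts.

*Proof.* Let $Q_a$ consist of the $s\le k$ rows of $Q$ belonging to primed concept $a$, and let $W_a$ be their span. Then $\mathbb R^N=\bigoplus_aW_a$.

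**Step 1 (Vanishing minors).** On block $a$ we have $\sum_jq'_j\,d\log q'_j=0$. The wedge product of these $s$ differentials therefore vanishes:

$$
\sum_{|J|=s}\det(Q_{a,J})\bigwedge_{j\in J}\frac{dq_j}{q_j}=0.
$$

Here $Q_{a,J}$ is the submatrix with columns $J$. This rational identity extends to $\mathbb C^d$.

Take a set $J$ of size $s$ containing no whole block. Multiply the identity by $\prod_{j\in J}q_j$ and evaluate at $\theta_J$. Every other term retains a vanishing factor and has no pole there. Since $\bigwedge_{j\in J}dq_j\neq0$ at $\theta_J$, we obtain $\det(Q_{a,J})=0$.

**Step 2 (Counting concepts).** Fix any $p\in\mathcal P$, not necessarily in the posterior family. Let $p^{(i)}$ equal $p$ on $I_i$ and zero elsewhere, and put

$$
C_p=\operatorname{span}(p^{(1)},\dots,p^{(\ell)}).
$$

On $C_p^\perp$, the coordinates in each block are linearly dependent. By Step 1, every nonzero term in the wedge product of the rows of $Q_a$ involves a whole block. That wedge product therefore vanishes on $C_p^\perp$. Some nonzero combination of the rows then annihilates $C_p^\perp$, so $W_a\cap C_p\ne0$. As the $W_a$ form a direct sum, $\ell'\le\dim C_p=\ell$.

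**Step 3 (Equality).** If $\ell'=\ell$, then $C_p=\bigoplus_a(W_a\cap C_p)$. The projection $\Pi_a$ onto $W_a$ along the other summands thus preserves every $C_p$.

In particular, the part of $\Pi_ap^{(i)}$ in block $h$ is a multiple of $p^{(h)}$. For $h\ne i$, we can vary $p^{(h)}$ while fixing $p^{(i)}$, so this part is zero. It follows that every positive vector in block $i$ is an eigenvector of $\Pi_a$, so $\Pi_a$ acts on that block as a scalar. Hence $W_a$ is a sum of coordinate blocks. There are $\ell$ nonzero summands $W_a$, so each is exactly one block. ∎

**Lemma C.5 (Rigidity of one concept).** *Let $S=\{u\in\mathbb R^s:\sum_je^{u_j}=1\}$, with $s\ge2$. An invertible affine map $\Phi$ that sends a nonempty open subset of $S$ into $S$ is a permutation of coordinates.*

*Proof.* The set $S$ is an analytic graph over the hyperplane $\mathbf 1^\perp$, so it is closed and connected. Analytic continuation gives $\Phi(S)\subset S$. The image is a closed submanifold of the same dimension, so $\Phi(S)=S$.

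Exactly one side of $S$ is convex, so $\Phi$ preserves $\{\sum_je^{u_j}\le1\}$. The linear part of $\Phi$ then preserves the recession cone of this set, which is the nonpositive orthant. It is therefore a permutation times a positive diagonal matrix.

After undoing the permutation, we have $\sum_j\gamma_jp_j^{\beta_j}=1$ on the simplex, with all $\gamma_j,\beta_j>0$. By continuity this also holds on the boundary. The vertices give $\gamma_j=1$. Each edge then gives $x^{\beta_j}+(1-x)^{\beta_h}=1$. Thus $x^{\beta_j-1}\to\beta_h\in(0,\infty)$ as $x\to0$, which forces $\beta_j=1$. ∎

## D Proof of Theorems 2.3 and 2.4

*Proof of Theorem 2.4.* **(a)** Let $Df\,\xi=v$ on a ball where $Dq$ has rank $d$, and let $\phi_s$ be the flow of $\xi$. Consider the explanation with the true blocks, the matrix $A$, and the set

$$
X_s=\{(q(\theta),\,b(\theta)-sv):\theta\in\Theta\}.
$$

Since $f(\phi_s\theta)=f(\theta)+sv$, the point $(q(\phi_s\theta),\,b(\phi_s\theta)-sv)$ decodes $\theta$.

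Fix $\theta_0$ in the ball. For small $s\ne0$, the vector $q(\phi_s\theta_0)$ is close to $q(\theta_0)$ but different from it. It is therefore not one of the finitely many permutations of $q(\theta_0)$. By continuity the same holds on a ball around $\theta_0$, which violates Definition 2.2.

If $m\le d$, take a ball where $f$ is analytic and of constant rank. Either $Df$ has a kernel, and we choose $\xi$ in it, or $Df$ is invertible, and we set $\xi=(Df)^{-1}v$ for some $v\ne0$. In both cases $f$ is flat.

**(b)** This is Lemma C.2.

**(c)** The set of decodable $\theta$ is definable. If the explanation fits, (T3) gives an analytic decoding on a ball. Lemma C.3 then proves the first claim.

Now assume (ii), and let the explanation have at most $k$ values per concept. By Lemma C.1(b), $R$ has rank $N$, so $N'\ge N$. If $N'=N$, Lemma C.4 applies with $Q=R^{-1}$ and gives $\ell'\le\ell$.

Suppose also that $\ell'=\ell$. After reordering, each primed block of log-posteriors is an invertible affine function of one true block. Condition (ii), applied to $k_i-1$ values of concept $i$, shows that the posterior of this concept has generic Jacobian rank $k_i-1$. It therefore covers an open subset of its simplex on our ball. Lemma C.5 gives $q'=Pq$ for a relabeling $P$.

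By Lemma C.3, $(A-A'P)\log q=b'-b$ is constant. Lemma C.1(b) gives $A'P=A$, and hence $b'=b$. The columns of $A$ are distinct by the kernel assumption, so only one permutation satisfies $A'P=A$.

Finally, consider the set of $\theta$ decoded by some point other than $(Pq(\theta),b(\theta))$. This set is definable. If it were not null, (T3) would give an analytic selection of such points on a ball. The argument above would identify this selection with $(Pq,b)$ on a smaller ball, a contradiction. ∎

*Proof of Theorem 2.3.* Since $N\ge d+1$, condition (iii) excludes nonzero integer vectors from $\ker A$. Apply parts (b) and (c) of Theorem 2.4. The claims about when (iii) holds were checked in Section 2.2. ∎

## E Proof of Corollaries 2.5 and 3.1

*Proof of Corollary 2.5.* We check (i) and (ii). Let $J$ be as in (ii).

**(a)** Use affine coordinates on $\mathcal P$, so that (i) holds. Set the values in $J$ to zero and spread the mass of each concept evenly over its other values. The gradients indexed by $J$ are independent because $J$ omits a value from each block.

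For the belief model, (i) holds when $T$ has rank $K$. For (ii), two properties suffice:

1. The rows $T_j$, $j\in J$, and the all-ones row are linearly independent.
2. No other row lies in the span of the $T_j$, $j\in J$.

Indeed, the affine space $\{\pi:\mathbf 1^\top\pi=1,\ T_j\pi=0\text{ for }j\in J\}$ is then nonempty, and no other row vanishes on all of it. A generic point of this space serves as $\theta_J$.

**(b)** Omit from each block one row outside $J$. The other $N-\ell$ rows are free parameters of $T$. For almost every choice, any collection of at most $K$ vectors among these rows and the all-ones row is independent. This gives rank $K$ and property 1.

For property 2, take $h\notin J$. If $J\cup\{h\}$ contains no whole block, its at most $k+1\le K$ rows can be taken as free parameters, so they are almost always independent. Otherwise their span contains the all-ones row, and property 2 follows from property 1.

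**(c)** Write $T_j$ as the indicator of a set of states $G_j$. By hypothesis, some state lies in none of the $G_j$, $j\in J$. For each $j\in J$, some state lies in $G_j$ and in none of the others. This gives property 1.

Suppose $T_h=\sum_{j\in J}c_jT_j$ with $h\notin J$. If $J\cup\{h\}$ involves at most $k$ concepts, some state lies in $G_h$ and in no $G_j$ with $j\in J$, which is impossible. Otherwise these values belong to $k+1$ different concepts. Evaluating at states in exactly one or exactly two of the $G_j$ shows that every $c_j$ is $0$ or $1$, and that at most one is nonzero. So $G_h$ is empty or equals some $G_j$. Both cases contradict the hypothesis for pairs of concepts.

For the first example, take $k=2$, $K=m=3$ and any $\ell\ge2$ in (b).

For the second, assign a binary concept to each set of $\lfloor K/2\rfloor$ states containing state $1$. Any two such sets intersect, neither contains the other, and their union misses a state. So all four combinations of values occur. Differences of their indicators span the zero-sum vectors supported on states $2,\dots,K$. One indicator and its complement supply the two remaining directions, so $T$ has rank $K$. ∎

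*Proof of Corollary 3.1.* By (T3), $f$ has a definable, and hence measurable, right inverse on its image. This gives an encoder with zero loss.

At any minimizer, $\exp\hat z$ lies in a semialgebraic set $\hat X\subset\mathcal P$ of dimension at most $d$. The loss is zero and $\theta$ has a density, so the explanation $(W_d,\hat X\times\{b_d\})$ fits. Theorem 2.3 gives the stated identities.

If $\hat z=W_ef+b_e$ almost surely, analyticity and Lemma C.1(b) give $W_eA=P$. So $A$ has full column rank. Conversely, a left inverse of $A$ expresses $\log q$ as an affine function of $f$. ∎

## F Proof of Theorem 3.2

**Intuition.** A wrong model reproduces only a lower-dimensional set of summaries. With $r$ parameters, it cannot pass that set through $r+1$ random points.

*Proof.* **Step 1 (Exact fits generalize).** Let $D_\eta$ be the set of summaries decoded by the explanation $(A_\eta,\,q_\eta(\Theta')\times\{b_\eta\})$. These sets form a definable family. By (T3), the union of the products $(D_\eta)^n$ over those $\eta$ with $\dim D_\eta<d$ has dimension at most

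$$
r+n(d-1)<nd.
$$

The sample avoids this union almost surely. So $\varepsilon=0$ implies that explanation $\eta$ fits. By Theorem 2.3, there is a relabeling $P$ such that $A_\eta P=A$, $b_\eta=b$, and $P^{-1}q_\eta(\Theta')$ contains the image of a ball under $q$.

**Step 2 (The sampled posteriors are correct).** Let $V$ be the real Zariski closure of $q(\Theta)$. It is irreducible of dimension $d$, and the image of any ball is Zariski dense in it. The Zariski closure of the image of the rational map $P^{-1}q_\eta$ is irreducible, has dimension at most $d$, and contains $V$. It therefore equals $V$.

Apply Theorem 2.3 to the fixed explanation $(A,(V\cap\mathcal P)\times\{b\})$. Its relabeling is the identity, because the columns of $A$ are distinct. So, almost surely, $q(\theta_t)$ is the only point of $V\cap\mathcal P$ that reproduces $f(\theta_t)$. Hence $q_\eta(\theta'_t)=Pq(\theta_t)$ for all $t$.

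Thus the left side of Eq. 4 vanishes whenever $\varepsilon$ does. Both are continuous subanalytic functions on the compact set $H\times(\Theta')^n$, since the probabilities are bounded away from zero there. Eq. 4 follows from (T4).

**Step 3 (Infinitesimal rigidity).** Fix $(\dot A,\dot b)\ne0$. We claim that

$$
\dot A\log q(\theta)+\dot b\in\operatorname{im}Df(\theta) \tag{5}
$$

holds only on a null set.

Suppose otherwise. For every polynomial vector $\nu(\theta)$ with $\nu^\top Df=0$, the analytic function $\nu^\top(\dot A\log q+\dot b)$ then vanishes identically. Lemma C.1 gives $\nu^\top\dot A=0$ and $\nu^\top\dot b=0$. The matrix $Df$ is rational, so these vectors $\nu$ span $(\operatorname{im}Df)^\perp$ on some ball where $Df$ has rank $d$. A nonzero column of $(\dot A,\dot b)$ then lies in $\operatorname{im}Df$ throughout that ball. This makes $f$ flat, contrary to Lemma C.2.

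The pairs satisfying Eq. 5 at the samples drawn so far form a linear space. By the claim, each new sample almost surely lowers its dimension until it reaches zero. This takes at most $m(N+1)\le n$ samples. Each $Df(\theta_t)$ is also almost surely injective. Therefore the map

$$
(A',b',\tau_1,\dots,\tau_n)\longmapsto\bigl(A'\log q(\tau_t)+b'\bigr)_{t\le n} \tag{6}
$$

has injective differential at $(A,b,\theta_1,\dots,\theta_n)$, and is bi-Lipschitz near that point.

**Step 4 (The linear rate).** Suppose there are finitely many maps $q_\eta$. By continuity, $\eta\mapsto q_\eta$ is locally constant.

Almost surely, each $q(\theta_t)$ is a nonsingular point of $V$, and $q$ is a local chart for $V$ there. Near any zero of $\varepsilon$, Step 2 therefore lets us write $P^{-1}q_\eta(\theta'_t)=q(\tau_t)$ with $\tau_t$ near $\theta_t$. The bi-Lipschitz bound for Eq. 6, with $A'=A_\eta P$ and $b'=b_\eta$, gives Eq. 4 with $\alpha=1$ in that neighborhood.

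Finitely many such neighborhoods cover the compact zero set of $\varepsilon$. Outside their union, $\varepsilon$ is bounded away from zero and the left side of Eq. 4 is bounded. Increasing $C$ completes the proof. ∎
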